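\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\InfEx}{\mathbf{InfEx}}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\leS}{\leq_{\textnormal{Scott}}}
\newcommand{\res}{{\upharpoonright}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Ker}{Ker}

\title{Obstructions to Learning Algebraic Structures from Text}
\author{Claude}
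\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A countable class of structures is learnable from text exactly when it has a
Scott-continuous embedding into one fixed class of equivalence structures. We
prove that non-learnability has no comparable description. Under these
embeddings, which act on all copies with domain contained in $\omega$, every
basis for the non-learnable classes has size continuum. This holds even if the
basis only has to account for two-element classes in a finite signature that
are learnable from informant. In contrast, there is a least class among the
non-learnable classes whose two-element subclasses are all learnable.
\end{abstract}

\section{Introduction}

In the model of Gold~\cite{gold}, a learner reads a list of the positive facts
about an object and must eventually settle on a correct name for it. For
languages, Angluin's theorem~\cite{angluin} traces every failure to one
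configuration. If learners need not be computable, then a countable family is
non-learnable exactly when it has a member $L$ such that each finite subset of
$L$ lies in a member properly contained in $L$. See~\cite{tolerant} for a
recent generalization.

Learning structures up to isomorphism was studied for equivalence structures
in~\cite{fks} and, from informant, for general classes in~\cite{bfs}; later
developments include~\cite{criteria,uniform}. Bazhenov, Fokina, Rossegger,
Soskova, and Vatev~\cite{text} treated learning from text, or
$\TxtEx$-learning. They proved that a countable class $\K$ is
$\TxtEx$-learnable if and only if $\K\leS\tilde{\mathcal E}$. Here $\leS$ is
Scott-continuous embeddability and $\tilde{\mathcal E}$ is a particular class
of equivalence structures. Thus one class accounts for all instances of
learnability.

Non-learnability passes upwards along $\leS$. One would therefore like to
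improve their theorem to a dichotomy: either $\K$ embeds into
$\tilde{\mathcal E}$, or one of a few canonical non-learnable classes embeds
into $\K$. Angluin's theorem encourages this hope, and so does learning from
informant. By the boldface form of the theorem of Ash and Knight on pairs of
structures~\cite{ak}, the pair of linear orders $\{\eta,1+\eta\}$ embeds
Cantor-continuously into every pair that is not learnable from informant.

\medskip

We show that no such improvement exists, and that the number of obstructions
needed is as large as it could be. Theorem~\ref{th:main} gives continuum many
pairs of structures in a finite signature, learnable from informant but not
from text, such that
\begin{itemize}
\item[($\dagger$)] a class that is not $\TxtEx$-learnable has a
Scott-continuous embedding into at most countably many of them.
\end{itemize}
As in~\cite{text}, an embedding has to work on every copy whose domain is a
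subset of $\omega$, and the proof uses this. It follows that no non-learnable
pair is minimal, and that some non-learnable pairs lie above no non-learnable
class of computable structures. Theorem~\ref{th:least} shows that pairs are the
only cause of this behavior: a single further obstruction accounts for all
non-learnable classes that contain no non-learnable pair.

The closest earlier results that we know are the following. Bazhenov, Ganchev,
and Vatev~\cite{bgv} found infinitely many degrees of pairs of linear orders
under embeddings by enumeration operators; their pairs are learnable. Duparc
and Vuilleumier~\cite{dv} showed that continuous reducibility between Borel
subsets of the Scott domain is not a well-quasi-order. Statement~($\dagger$)
asks for more than incomparability, since it restricts all non-learnable lower
bounds of the examples, in all signatures. From~\cite{bgv} we borrow the device
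of gluing finite diagrams to compare the outputs of a monotone operator. We
also use a positive analogue of Pouzet's kernel of a relational structure
(see~\cite{ps}), and category arguments in the spirit of locking
sequences~\cite{blum}.

\section{The Framework}

Signatures are countable, contain $=$ and $\neq$, and are relational; functions
are replaced by their graphs. Structures have domains contained in $\omega$.
A \emph{class} is a collection of structures in one signature that is closed
under isomorphism and has countably many isomorphism types. We list a class by
representatives and call it a \emph{pair} if it has exactly two types.

The set of atomic facts true in $\Sc$ is denoted by $D_+(\Sc)$. A \emph{text}
for $\Sc$ enumerates $D_+(\Sc)$, and an \emph{informant} also enumerates the
true negated atomic facts. A class is \emph{$\TxtEx$-learnable} if some
function on finite sequences converges, along every text for every member, to
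an index for the isomorphism type of that member. With informants in place of
texts one gets \emph{$\InfEx$-learnability}. Unless stated otherwise,
``learnable'' means $\TxtEx$-learnable.

A map $\Gamma$ on $\mathcal P(\omega)$ is \emph{Scott-continuous} if
$\Gamma(X)$ is always the union of the sets $\Gamma(F)$ for finite
$F\subseteq X$. We write $\K\leS\K'$ if such a map sends the positive diagrams
of members of $\K$ to positive diagrams of members of $\K'$, preserving
isomorphism and non-isomorphism.

A $\Sigma^p_1$ formula is a countable disjunction of existentially quantified
finite conjunctions of atomic formulas, and a $\Pi^p_1$ formula is the negation
of one. A $\Sigma^p_2$ sentence is a countable disjunction of sentences
$\exists\bar x(\xi\wedge\psi)$ with $\xi\in\Sigma^p_1$ and $\psi\in\Pi^p_1$. Up
to equivalence, these sentences are closed under finite conjunctions. A member
of a class is \emph{isolated} if some $\Sigma^p_2$ sentence holds in it and in
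no non-isomorphic member. We use two known results.

\begin{theorem}[{\cite[Theorem 3]{text}}]\label{th:char}
A class is learnable if and only if all its members are isolated.
\end{theorem}

The statement in~\cite{text} is for infinite classes. To cover a finite class,
add infinitely many one-element structures, each marked by its own new
predicate.

\begin{theorem}[Pullback Theorem; \cite{le}, {\cite[Corollary 3]{text}}]
\label{th:pull}
Let $\Gamma\colon\K\leS\K'$. For each $\Sigma^p_2$ sentence $\varphi'$ there is
a $\Sigma^p_2$ sentence $\varphi$ such that, for $\Sc\in\K$, we have
$\Sc\models\varphi$ exactly when $\Gamma(\Sc)\models\varphi'$.
\end{theorem}

In particular, a class above a non-learnable class is non-learnable.

\begin{definition}
A \emph{basis} for a collection of non-learnable classes is a family of
non-learnable classes such that every class in the collection is $\leS$-above
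some class in the family. The family need not be contained in the collection.
\end{definition}

\section{Limit Maps}

We first express $\Sigma^p_2$ truth in terms of partial maps. Compositions of
partial maps have their natural domains, and $f(X)$ means $f(X\cap\dom f)$.

A \emph{piece} of $\Sc$ is a finite set $p\subseteq D_+(\Sc)$, and $|p|$ is the
set of elements mentioned in $p$. An \emph{embedding} of $p$ into $\T$ is an
injection $h\colon|p|\to\T$ with $h(p)\subseteq D_+(\T)$.

\begin{definition}
A partial injection $s$ from $\Sc$ to $\T$ is a \emph{limit map} if, for every
piece $p$ of $\Sc$ and every finite $F\subseteq\T$, some embedding of $p$ into
$\T$ agrees with $s$ on $|p|\cap\dom s$ and sends $|p|\setminus\dom s$ outside
$F$. It \emph{covers} a piece $q$ of $\T$ if $s^{-1}$ restricts to an embedding
of $q$ into $\Sc$.
\end{definition}

We identify partial injections with their graphs. They form a closed subset of
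the compact space $2^{\Sc\times\T}$.

\begin{proposition}\label{pr:limit}
The limit maps from $\Sc$ to $\T$ form a closed set. If pieces $p_k$ increase
to $D_+(\Sc)$ and $h_k$ embeds $p_k$ into $\T$, then every cluster point of
$(h_k)$ is a limit map. A composition of limit maps is a limit map.
\end{proposition}
\begin{proof}
A partial injection $s$ is a limit map exactly when, for all $p$ and $F$, the
graph of some embedding of $p$ agrees with that of $s$ on $|p|\times F$. (For
sufficiency, enlarge $F$ to contain $s(|p|)$.) This gives the first two claims.
For a composition $s'\circ s$ and given $p,F$, choose $h$ for $s$, $p$, and the
finite set $(s')^{-1}(F)$. Then choose $h'$ for $s'$, $h(p)$, and $F$. The
embedding $h'\circ h$ is as required.
\end{proof}

\begin{proposition}\label{pr:cover}
For each piece $p$ of $\Sc$ there is a $\Sigma^p_2$ sentence $\theta_p$, true
in $\Sc$, such that $\T\models\theta_p$ if and only if some limit map from $\T$
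to $\Sc$ covers $p$. Every $\Sigma^p_2$ sentence true in $\Sc$ follows from
some $\theta_p$.
\end{proposition}
\begin{proof}
Let $\bar a$ list $|p|$. Let $\theta_p$ say that there are distinct elements
$\bar x$ which satisfy the facts in $p$, and which satisfy
$\forall\bar y\neg\chi(\bar x,\bar y)$ whenever $\chi$ is a finite conjunction
of atomic formulas with $\Sc\models\forall\bar y\neg\chi(\bar a,\bar y)$.

If $\bar b$ witnesses $\theta_p$ in $\T$, then every piece of $\T$ mentioning
$\bar b$ has an embedding into $\Sc$ sending $\bar b$ to $\bar a$; injectivity
is expressed using $\neq$. A cluster point of such embeddings is a limit map
covering $p$. Conversely, let a limit map $s$ cover $p$. Every $\Sigma^p_1$
formula true of $s^{-1}(\bar a)$ is true of $\bar a$. Hence every $\Pi^p_1$
formula true of $\bar a$ is true of $s^{-1}(\bar a)$, and $\T\models\theta_p$.
The same argument transfers any sentence $\exists\bar x(\xi\wedge\psi)$ from
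$\Sc$ to $\T$, provided that $p$ mentions a witness and contains facts making
$\xi$ true of it.
\end{proof}

\begin{definition}
The \emph{kernel} $\Ker(\Sc)$ is the intersection of all $X\subseteq\Sc$ for
which $\mathrm{id}_X$ is a limit map from $\Sc$ to $\Sc$.
\end{definition}

\begin{proposition}\label{pr:kernel}
The identity on $\Ker(\Sc)$ is a limit map. If there are limit maps between
$\Sc$ and $\T$ in both directions, then every limit map from $\Sc$ to $\T$
restricts to a bijection from $\Ker(\Sc)$ onto $\Ker(\T)$.
\end{proposition}
\begin{proof}
The sets $X$ in the definition include $\Sc$ and are closed under finite
intersections, by composition. Since the limit maps form a closed set, the
first claim follows.

Let $f$ be a limit map from $\Sc$ to itself. The defined iterates of a
non-periodic point are pairwise distinct, so $f^{n!}$ converges to the identity
on the periodic points of $f$. Hence $\Ker(\Sc)\subseteq\dom f\cap\ran f$.

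Now let $s$ and $s'$ be limit maps from $\Sc$ to $\T$ and back. The domain of
$s'\circ\mathrm{id}_{\Ker(\T)}\circ s$ contains $\Ker(\Sc)$, so $s$ is defined
on $\Ker(\Sc)$ and maps it into $\Ker(\T)$. The range of
$s\circ\mathrm{id}_{\Ker(\Sc)}\circ s'$ contains $\Ker(\T)$, which gives
surjectivity.
\end{proof}

\section{The Pairs $\K_x$}

A \emph{word} is a finite sequence of natural numbers in which adjacent entries
differ, and $\varepsilon$ is the empty word. Let $w\cdot N$ be $wN$ if $w$ does
not end in $N$, and let it be $w$ without its last entry otherwise. Then
$(w\cdot N)\cdot N=w$.

Fix a strictly increasing function $x\colon\omega\to\omega\setminus\{0\}$. Let
$V$ consist of $\varepsilon$ and, for each $N$, the words which begin with $N$
and have even length at most $2x(N)$. Suppose that $c\in V$ has length $2t$ and
does not end in $N$, that $M\neq N$, and that $N_0$ is the first entry of $cN$.
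Then
\begin{equation}\label{eq:life}
cN\in V\cdot M\iff cNM\in V\iff t<x(N_0).
\end{equation}

We define a pair $\K_x=\{\Cc_x,\D_x\}$. Its signature has unary symbols $I_i$
and $Q_k$ for $i,k\in\omega$, and binary symbols $P$, $E$, and $R_c$ for all
words $c$.
\begin{itemize}
\item The \emph{points} of $\Cc_x$ are the elements of $V$. There is one
\emph{head} $\alpha$ with its \emph{list} $\beta$. We declare
$P(\alpha,\beta)$, $Q_k(\alpha)$ for all $k$, and $R_c(\beta,c)$ for $c\in V$.
\item The \emph{points} of $\D_x$ are the elements of $\bigcup_N V\cdot N$. For
each $N$ there is a \emph{head} $\alpha_N$ with its \emph{list} $\beta_N$. We
declare $P(\alpha_N,\beta_N)$, $Q_k(\alpha_N)$ for $k\leq N$,
$R_c(\beta_N,c\cdot N)$ for $c\in V$, and $E(\alpha_N,d)$ for all points
$d\notin V\cdot N$.
\item Both structures contain \emph{names} $\nu_i$, $i\in\omega$. We declare
$I_i(\nu_i)$, and also $Q_k(\nu_i)$, $P(\nu_i,a)$, $E(\nu_i,a)$, and
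$E(a,\nu_i)$ for all $k$ and all elements $a$.
\item Each structure contains a \emph{spare list} $\beta_{f,l}$ for every
$l\in\omega$ and every finite partial function $f$ from $V$ to its points and
names. We declare $R_c(\beta_{f,l},f(c))$ for $c\in\dom f$.
\end{itemize}
There are no other elements and, apart from $=$ and $\neq$, no other facts. We
record three immediate properties.
\begin{enumerate}[(F1)]
\item In both structures, each $I_i$ holds of exactly one element, and each
$R_c$ is the graph of a partial function.
\item If $P(u,z)$ holds and $u$ is not a name, then $u$ is a head and $z$ is
its list.
\item If $E(u,y)$ holds in $\Cc_x$, then $u$ or $y$ is a name.
\end{enumerate}

\begin{proposition}\label{pr:kx}
The pair $\K_x$ is $\InfEx$-learnable but not $\TxtEx$-learnable, and $\D_x$ is
isolated in it.
\end{proposition}
\begin{proof}
The sentence $\exists u(Q_0(u)\wedge\neg Q_1(u))$ isolates $\D_x$. A learner
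with an informant can conjecture $\Cc_x$ until it sees a witness to this
sentence.

Define an injection $e_N\colon\Cc_x\to\D_x$ which fixes the names and sends
$c$ to $c\cdot N$, $\alpha$ to $\alpha_N$, $\beta$ to $\beta_N$, and
$\beta_{f,l}$ to $\beta_{e_N\circ f,l}$. It preserves every fact except
$Q_k(\alpha)$ for $k>N$.

We check that $e_N^{-1}$ is a limit map. Given a piece $q$ of $\D_x$ and a
finite $F\subseteq\Cc_x$, let $h=e_N^{-1}$ on $|q|\cap\ran e_N$. Send the other
heads and points of $|q|$ to distinct unused names outside $F$. Send each
remaining list or spare list $w$ to an unused $\beta_{g,l}\notin F$, where
$g(c)=h(v)$ for the facts $R_c(w,v)$ in $q$. This preserves the facts involving
$I_i$ or $R_c$. A fact involving $Q_k$, $P$, or $E$ either is the image of a
fact of $\Cc_x$ under $e_N$, or becomes true because $h$ puts a name in the
appropriate place. So $h$ embeds $q$.

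Each piece of $\Cc_x$ is covered by $e_N^{-1}$ for large $N$. By
Proposition~\ref{pr:cover}, $\Cc_x$ is not isolated, and
Theorem~\ref{th:char} applies.
\end{proof}

\begin{remark}\label{rem:finite}
The signature can be made finite. Regard unary relations as binary relations on
the diagonal, and list all relations as $L_0,L_1,\dots$. Given $\Sc$, mark its
elements by a predicate and add elements $(a,b,i)$ for $a,b\in\Sc$ and
$i\in\omega$. Link $a,b$ to $(a,b,0)$ by a ternary relation, link $(a,b,i)$ to
$(a,b,i+1)$ by a binary one, and mark $(a,b,i)$ by a second predicate when
$L_i(a,b)$ holds. Then discard the $L_i$. Coding and decoding are both
Scott-continuous, and decoding also turns informants into informants. Thus the
coded pair is $\InfEx$-learnable and $\leS$-equivalent to $\K_x$.
\end{remark}

\section{A Lower Bound for Bases}

Fix a set $X$ of continuum many strictly increasing functions
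$x\colon\omega\to\omega\setminus\{0\}$ whose ranges have pairwise finite
intersections.

\begin{theorem}\label{th:main}
If a class $\K$ is not $\TxtEx$-learnable, then $\K\leS\K_x$ for at most
countably many $x\in X$.
\end{theorem}

Together with Proposition~\ref{pr:kx} and Remark~\ref{rem:finite}, this is
statement~($\dagger$).

A non-learnable class which embeds into a pair is itself a pair. So we may
assume that $\K=\{\A,\B\}$, where $\A$ is not isolated. Since $\D_x$ is
isolated, Theorem~\ref{th:pull} shows that an embedding into $\K_x$ sends $\A$
to $\Cc_x$ and $\B$ to $\D_x$.

The idea is to pass back and forth between overlapping copies of $\A$ and $\B$,
following the number which initially represents the point $\varepsilon$ in the
output. Because the $R_c$ are functions, this number represents longer and
longer words, until~\eqref{eq:life} stops it in some round $x(N)$. We show that
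in this very round one of finitely many fixed elements of $\A$ must drop out of
the overlap. A countable structure cannot meet this demand for uncountably many
$x\in X$.

\medskip

Choose pieces increasing to $D_+(\A)$ and, by Proposition~\ref{pr:cover}, limit
maps $s_n$ from $\B$ to $\A$ covering them. After passing to a subsequence,
$s_n$ converges to some $\sigma$. By Proposition~\ref{pr:limit}, both $\sigma$
and $\sigma^{-1}$ are limit maps. Put $K=\Ker(\A)$ and $A_0=\ran\sigma$. By
Proposition~\ref{pr:kernel}, $\sigma$ and all $s_n$ map $\Ker(\B)$ onto $K$.
Thus $K\subseteq A_0$, and these maps match non-kernel elements with non-kernel
elements. \emph{None of these choices depends on $x$.}

For a piece $p$ of $\A$ and a finite $F\subseteq\B$, call $n$ \emph{large for
$(p,F)$} if $s_n$ covers $p$, the graphs of $s_n$ and $\sigma$ agree on
$F\times|p|$, and
\[
s_n=\sigma\text{ on }F\cap\dom\sigma,\qquad
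s_n^{-1}=\sigma^{-1}\text{ on }|p|\cap A_0.
\]
All but finitely many $n$ are large for $(p,F)$.

For the next four lemmas, fix $x$ and $\Gamma\colon\K\leS\K_x$. A
\emph{labelling} of $\Sc\in\{\A,\B\}$ is an injection
$\lambda\colon\Sc\to\omega$, and $\Gamma[\lambda]$ is the output of $\Gamma$ on
the copy $\lambda(\Sc)$. A \emph{labelled piece} $(q,\kappa)$ is a piece $q$
with an injection $\kappa\colon|q|\to\omega$. It \emph{yields} the facts in
$\Gamma(\kappa(q))$. Each fact of $\Gamma[\lambda]$ is yielded by some piece
labelled by a restriction of $\lambda$. Given a limit map $s$ from $\Sc$ to
$\A$, a labelling $\lambda$ of $\A$ \emph{follows $(q,\kappa)$ along $s$} if
\[
\lambda(a)=\kappa(b)\iff s(b)=a\qquad(a\in\A,\ b\in|q|).
\]

\begin{lemma}\label{lem:follow}
Suppose that $\lambda$ follows $(q,\kappa)$ along $s$.
\begin{enumerate}[(a)]
\item If $(q,\kappa)$ yields $I_i(v)$, then $\Gamma[\lambda]\models I_i(v)$.
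\item If $(q,\kappa)$ yields $R_c(z,y)$ and
$\Gamma[\lambda]\models R_c(z,y')$, then $y=y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a fact $\varphi$ of $\Gamma[\lambda]$, yielded by
$(p,\lambda\res|p|)$ with $|p|\supseteq s(|q|)$. Let $h$ embed $q$ into $\A$,
agreeing with $s$ and sending $|q|\setminus\dom s$ outside $|p|$. Then
$(\lambda\res|p|)\cup(\kappa\circ h^{-1})$ is an injective function. The output
on any labelling extending it contains $\varphi$ and everything yielded by
$(q,\kappa)$. Both claims now follow from (F1).
\end{proof}

A \emph{condition} $(\pi,H)$ consists of a finite partial injection $\pi$ from
$\A$ to $\omega$ and a finite set $H\subseteq\omega\setminus\ran\pi$. A
labelling of $\A$ \emph{satisfies} the condition if it extends $\pi$ and its
range omits $H$. The condition \emph{protects} a number $v$ if $v$ is not a
name in $\Gamma[\lambda]$ for any $\lambda$ satisfying it.

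Protection extends to many other labellings. The \emph{trace} of a labelling
$\mu$ is $\mu\res K$ if $\mu$ labels $\A$, and $(\mu\circ\sigma^{-1})\res K$ if
$\mu$ labels $\B$. We say that $\mu$ \emph{respects} $(\pi,H)$ if its trace
extends $\pi\res K$ and omits $H\cup\pi(\A\setminus K)$.

\begin{lemma}\label{lem:protect}
If $(\pi,H)$ protects $v$ and $\mu$ respects $(\pi,H)$, then $v$ is not a name
in $\Gamma[\mu]$.
\end{lemma}
\begin{proof}
Suppose that $(q,\kappa)$ yields $I_i(v)$, where $\kappa\subseteq\mu$. Let
$\tau$ be the limit map $\mathrm{id}_K$ if $\mu$ labels $\A$, and
$\sigma\circ\mathrm{id}_{\Ker(\B)}$ if $\mu$ labels $\B$. Since $\mu$ respects
the condition, $\pi\cup(\kappa\circ\tau^{-1})$ is an injective function
omitting $H$. Extend it to a labelling $\lambda$ of $\A$ whose new values lie
outside $H\cup\ran\kappa$. By protection, $\Gamma[\lambda]\models I_i(v')$ for
some $v'\neq v$. Let $(p,\lambda\res|p|)$ yield this fact, with
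$|p|\supseteq\tau(|q|)$.

Let $\lambda'$ be a labelling which agrees with $\lambda$ on $K\cap|p|$ and has
all its other values outside $\lambda(|p|)\cup\ran\kappa$. It follows
$(q,\kappa)$ along $\tau$, and it follows $(p,\lambda\res|p|)$ along
$\mathrm{id}_K$. By Lemma~\ref{lem:follow}, both $I_i(v)$ and $I_i(v')$ hold in
$\Gamma[\lambda']$, contrary to (F1).
\end{proof}

The next lemma supplies protected heads that differ from those already in use.

\begin{lemma}\label{lem:head}
Let $(\rho,H)$ be a condition with $\dom\rho\subseteq A_0$, and let
$W\subseteq\omega$ be finite. There are a labelled piece $(p,\pi)$ of $\A$ with
$\pi\supseteq\rho$, a condition $(\pi,H')$ with $H'\supseteq H$, and numbers
$u\notin W$, $z$, $y$ such that $(p,\pi)$ yields $P(u,z)$ and
$R_\varepsilon(z,y)$, and $(\pi,H')$ protects $u$ and $y$. If $W=\emptyset$, we
can take $H'=H$.
\end{lemma}
\begin{proof}
We first exclude a given $v\in W$. The labellings $\mu$ of $\B$ which extend
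$\rho\circ\sigma$ and omit $H$ form a nonempty closed subset of $\omega^{\B}$.
In $\D_x$ only names satisfy all $Q_k$. Hence this space is covered by the open
sets $\{\mu:I_i(v)\in\Gamma[\mu]\}$ and the closed sets
$\{\mu:Q_k(v)\notin\Gamma[\mu]\}$. By the Baire category theorem, there is a
labelled piece $(q,\kappa)$ of $\B$, with $\kappa\supseteq\rho\circ\sigma$
omitting $H$, for which one of the following holds:
\begin{enumerate}[(1)]
\item it yields some $I_i(v)$;
\item for some $k$, no $\mu\supseteq\kappa$ omitting $H$ has
$Q_k(v)\in\Gamma[\mu]$.
\end{enumerate}
Put $\rho_1=\kappa\circ\sigma^{-1}$ and
$H_1=H\cup(\ran\kappa\setminus\ran\rho_1)$. Let $\lambda$ satisfy
$(\rho_1,H_1)$, so that it follows $(q,\kappa)$ along $\sigma$. In case~(1),
$v$ is a name in $\Gamma[\lambda]$ by Lemma~\ref{lem:follow}. In case~(2),
suppose that some $(r,\lambda\res|r|)$ yields $Q_k(v)$. Embed $r$ into $\B$ by
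a map $h$ which agrees with $\sigma^{-1}$ and sends $|r|\setminus A_0$ outside
$|q|$. Then $\kappa\cup(\lambda\circ h^{-1})$ is an injective function omitting
$H$, and extending it contradicts~(2). In either case, $v$ is not the head of
$\Gamma[\lambda]$.

Treating the elements of $W$ in turn, we get a condition $(\rho',H')$ under
which the head is never in $W$. The space of labellings satisfying it is
covered by the countably many sets
\[
\{\lambda:\ \Gamma[\lambda]\models P(u,z)\wedge R_\varepsilon(z,y),
\text{ and $u$ is not a name in }\Gamma[\lambda]\}.
\]
These sets are $F_\sigma$, so one of them has nonempty interior in that space.
On it, $u$ is the head and $y$ is a point. A sufficiently large labelled piece
of a labelling in the interior is as required.
\end{proof}

Consider the following game. In round $t=0,1,\dots$ we announce a bound and an
opponent picks $n_t$ above it. Then we announce another bound and the opponent
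picks $m_t$ above it. For $a\in\A$ put
\[
a^0=a,\qquad a^{t+1}=s_{m_t}\bigl(s_{n_t}^{-1}(a^t)\bigr).
\]
We say that $a$ is \emph{lost in round $t$} if $a^t$ is defined and $a^{t+1}$
is not. The game itself does not depend on $x$ or $\Gamma$.

\begin{lemma}\label{lem:game}
There is a finite $G\subseteq\A$ such that, for every $k_0$, we have a strategy
ensuring that some element of $G$ is lost in a round belonging to
$\{x(N):N\geq k_0\}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:head} with $\rho$, $H$, and $W$ empty. We get
$(p^*,\pi^*)$ yielding $P(u^*,z^*)$ such that $(\pi^*,\emptyset)$ protects
$u^*$. This piece is held in reserve for the last round. Put
$H^*=\pi^*(\A\setminus A_0)$. Apply the lemma again, to
$(\pi^*\res A_0,H^*)$ and $W=\{u^*\}$, to get $(p_0,\pi_0)$, $H_0$, $u_0$,
$z_0$, and $y$. In particular, $(\pi_0,H_0)$ protects $y$. Set $G=|p_0|$ and
$c_0=\varepsilon$.

At the start of round $t$ we will have a labelled piece $(p_t,\pi_t)$ of $\A$,
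a condition $(\pi_t,H_t)$, numbers $u_t\neq u^*$ and $z_t$, and a word
$c_t\in V$ of length $2t$, such that:
\begin{enumerate}[(i)]
\item $(p_t,\pi_t)$ yields $P(u_t,z_t)$ and $R_{c_t}(z_t,y)$, and
$(\pi_t,H_t)$ protects $u_t$;
\item $\pi_t\supseteq\pi_0\res A_0$ and $H_t\supseteq H_0$;
\item for $a\in G$, we have $\pi_t(a^t)=\pi_0(a)$ if $a^t$ is defined, and
$\pi_0(a)\in H_t$ otherwise.
\end{enumerate}

\smallskip\noindent\textbf{From $\A$ to $\B$.}
Pick $k\geq k_0$ greater than all entries of $c_t$. On a labelling satisfying
$(\pi_t,H_t)$, the number $u_t$ is the head of the output. So $(p_t,\pi_t)$
extends to a labelled piece $(p,\pi)$ which omits $H_t$ and yields $Q_k(u_t)$.
Require $n=n_t$ to be large for $(p,\emptyset)$, and put
\[
q=s_n^{-1}(p),\qquad\kappa=\pi\circ s_n,\qquad\rho=\kappa\circ\sigma^{-1}.
\]
Then $\kappa(q)=\pi(p)$ and $\rho\supseteq\pi_t\res A_0$. Moreover, $\kappa$
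places the values in $\pi_t(\A\setminus K)$ outside $\Ker(\B)$. Thus every
labelling $\mu\supseteq\kappa$ of $\B$ whose trace omits $H_t$ respects
$(\pi_t,H_t)$. By Lemma~\ref{lem:protect} and (F2):
\begin{itemize}
\item[($*$)] For such $\mu$, an isomorphism from $\Gamma[\mu]$ to $\D_x$ sends
$u_t$ to some $\alpha_N$ with $N\geq k$, and sends $y$ to the point $c_tN$.
\end{itemize}
For $t>0$, let $N_0$ be the first entry of $c_t$. It will be determined in
round $0$ and will satisfy $N_0\geq k_0$.

\smallskip\noindent\textbf{From $\B$ to $\A$, when $t=0$ or $t<x(N_0)$.}
Apply Lemma~\ref{lem:head} to the condition
$(\rho,\,H_t\cup(\ran\kappa\setminus\ran\rho))$ and to $W=\{u^*,u_t\}$. We get
$(p',\pi')$ yielding $P(u',z')$, and $(\pi',H')$ protecting $u'\notin W$. For
$b\in|q|$ and $a\in|p'|$ we have $\kappa(b)=\pi'(a)$ exactly when
$\sigma(b)=a$. Require $m=m_t$ to be large for $(p',|q|)$. Then
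$\kappa\cup(\pi'\circ s_m)$ is an injective function. Extend it to a labelling
$\mu$ of $\B$ whose new values lie outside $H'$.

The only values of $\mu$ in $H'$ belong to $\ran\kappa\setminus\ran\rho$. They
are taken outside $\dom\sigma$, hence outside $\Ker(\B)$. So ($*$) applies, and
$\mu$ respects $(\pi',H')$. Therefore $u'$ and $z'$ correspond to $\alpha_M$
and $\beta_M$ for some $M\neq N$. By~\eqref{eq:life}, the word $c_{t+1}=c_tNM$
is in $V$, and $\Gamma[\mu]\models R_{c_{t+1}}(z',y)$. Let $(q',\kappa')$ yield
this fact, where $\kappa'\subseteq\mu$ and $q'\supseteq q\cup s_m^{-1}(p')$.
Put
\[
H_{t+1}=(H'\setminus\ran\kappa)\cup\kappa'(|q'|\setminus\dom s_m).
\]

Let $\lambda$ satisfy the condition $(\kappa'\circ s_m^{-1},H_{t+1})$. Then
$\lambda$ extends $\pi'$ and follows $(q',\kappa')$ along $s_m$. A value of
$\lambda$ in $H'$ has the form $\kappa(b)$ with $b\notin\Ker(\B)$, and it is
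taken at $s_m(b)\notin K$. Hence $\lambda$ respects $(\pi',H')$. This shows
that the new condition protects $u'$. Consequently $z'$ is the list of the head
of $\Gamma[\lambda]$, and $R_{c_{t+1}}(z',y')$ holds there for some $y'$. By
Lemma~\ref{lem:follow}, $y'=y$.

Fix such a $\lambda$. Choose $(p_{t+1},\pi_{t+1})$ yielding
$R_{c_{t+1}}(z',y)$, with $p_{t+1}\supseteq p'$ and
$\kappa'\circ s_m^{-1}\subseteq\pi_{t+1}\subseteq\lambda$. With $u_{t+1}=u'$
and $z_{t+1}=z'$, property~(i) holds. Property~(ii) holds since
$\pi_{t+1}\supseteq\rho$ and $H_{t+1}\supseteq H_t$. Finally, each value
$\kappa(b)$ has either moved to $s_m(b)$ or entered $H_{t+1}$, according to
whether $s_m(b)$ is defined. This gives~(iii).

\smallskip\noindent\textbf{From $\B$ to $\A$, when $t=x(N_0)$.}
Now we use the reserved piece. We have $\rho\supseteq\pi^*\res A_0$, and
$H^*\subseteq H_t$ is disjoint from $\ran\kappa$. So for $b\in|q|$ and
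$a\in|p^*|$ we have $\kappa(b)=\pi^*(a)$ exactly when $\sigma(b)=a$. Require
$m=m_t$ to be large for $(p^*,|q|)$. Extend the injective function
$\kappa\cup(\pi^*\circ s_m)$ to a labelling $\mu$ of $\B$ whose new values lie
outside $H_t$.

The only values of $\mu$ in $H_t$ are those in $H^*$, and they are taken
outside $\Ker(\B)$. So ($*$) applies. Also $\mu$ respects $(\pi^*,\emptyset)$,
and thus $u^*$ corresponds to a head $\alpha_M$ with $M\neq N$. This time
\eqref{eq:life} gives $c_tN\notin V\cdot M$. Hence
$\Gamma[\mu]\models E(u^*,y)$.

Let $(q',\mu\res|q'|)$ yield this fact, where
$q'\supseteq q\cup s_m^{-1}(p^*)$. Embed all of $q'$ into $\A$ by a map $h$
agreeing with $s_m$ on $|q'|\cap\dom s_m$. Extend $\mu\circ h^{-1}$ to a
labelling $\lambda$ of $\A$ whose new values lie outside $H_t$. Then
$\Gamma[\lambda]\models E(u^*,y)$. Since $\lambda\supseteq\pi^*$, the number
$u^*$ is not a name in $\Gamma[\lambda]$. By (F3), $y$ is a name. By
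Lemma~\ref{lem:protect}, $\lambda$ does not respect $(\pi_0,H_0)$.

However, $\lambda\supseteq\rho\supseteq\pi_0\res K$, because $s_m=\sigma$ on
$|q|\cap\dom\sigma$. Also $\lambda(K)$ is disjoint from $H_t\supseteq H_0$,
because the only values of $\lambda$ in $H_t$ are those in $H^*$, and they are
taken outside $A_0$. The remaining possibility is that
$\pi_0(a)\in\lambda(K)$ for some $a\in G\setminus K$. Then
$\pi_0(a)\notin H_t$, so by~(iii) $a^t$ is defined and
$\pi_t(a^t)=\pi_0(a)$. If $a^{t+1}$ were defined, we would have
$\lambda(a^{t+1})=\pi_0(a)$ and hence $a^{t+1}\in K$. This is impossible, as
$a\notin K$ and the maps $s_n$ match non-kernel elements with non-kernel
elements. Thus $a$ is lost in round $t=x(N_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\K\leS\K_x$ for uncountably many $x\in X$. For each of them,
Lemma~\ref{lem:game} gives a finite subset of $\A$. Some set $G$, with $g$
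elements, is obtained for $g+1$ distinct functions $x_0,\dots,x_g$. Choose
$k_0$ so that the sets $\{x_j(N):N\geq k_0\}$ are pairwise disjoint.

Run the $g+1$ strategies in one play of the game, always choosing numbers above
all the announced bounds. Then elements of $G$ are lost in $g+1$ different
rounds. But each element is lost at most once, a contradiction.
\end{proof}

\section{Classes Whose Pairs Are Learnable}

We now show that one obstruction suffices once non-learnable pairs are set
aside. Let $\langle n,k\rangle$ be the usual pairing function, so that
$\langle n,k\rangle\geq n$. We use unary predicates $T_j$ and $S_{n,i}$.

The structure $\Gc_\infty$ has elements $a_j$, $j\in\omega$. The predicate
$T_j$ holds only of $a_j$, and $S_{n,i}$ holds exactly of the elements
$a_{\langle n,k\rangle}$ with $k\geq i$. To obtain $\Gc_n$ from $\Gc_\infty$,
delete all $S$-facts about the $a_j$ with $j\geq n$, and add one element $b$
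which satisfies $S_{n,i}$ for all $i$. Put
$\mathfrak G=\{\Gc_\infty,\Gc_0,\Gc_1,\dots\}$.

\begin{theorem}\label{th:least}
The class $\mathfrak G$ is not learnable, although every pair contained in it
is learnable. For every class $\K$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\K$ is not learnable.
\item $\K$ contains a non-learnable pair, or $\mathfrak G\leS\K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sentence $\exists w(S_{n,0}(w)\wedge\bigwedge_j\neg T_j(w))$ isolates
$\Gc_n$. The sentence $\bigvee_m\exists w(T_n(w)\wedge S_{m,0}(w))$ holds in
$\Gc_\infty$ and fails in $\Gc_n$. So all pairs in $\mathfrak G$ are learnable.
The identity on the $a_j$ is a limit map from $\Gc_n$ to $\Gc_\infty$, since
$b$ can be sent to $a_{\langle n,k\rangle}$ for large $k$. It covers any given
piece when $n$ is large, so $\Gc_\infty$ is not isolated. This proves the first
claim and (2)$\Rightarrow$(1).

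\smallskip

\textbf{(1)}$\Rightarrow$\textbf{(2)}. Suppose that all pairs in $\K$ are
learnable and that $\Cc\in\K$ is not isolated. For each piece $p$ of $\Cc$, the
sentence $\theta_p$ holds in infinitely many types from $\K$. Otherwise a
finite conjunction would isolate $\Cc$.

We build pieces $p_0=\emptyset\subseteq p_1\subseteq\cdots$ with union
$D_+(\Cc)$. Given $p_j$, choose $\B_j\in\K$, not isomorphic to $\Cc$ or to an
earlier $\B_i$, with a limit map $s_j$ from $\B_j$ to $\Cc$ covering $p_j$. Fix
pieces $q_{j,0}\subseteq q_{j,1}\subseteq\cdots$ with union $D_+(\B_j)$. Write
$j=\langle n,k\rangle$. Let $h_j$ embed $q_{n,k}$ into $\Cc$, agreeing with
$s_n$ and sending $|q_{n,k}|\setminus\dom s_n$ onto a set $Z_j$ disjoint from
$|p_j|$. Let $p_{j+1}$ contain $p_j$, $h_j(q_{n,k})$, and the next fact of
$\Cc$. The sets $Z_j$ are pairwise disjoint.

Given an input from $\mathfrak G$, let $t_j$ be its element satisfying $T_j$.
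For $c\in\Cc$, $d\in\B_n$, and an input element $w$, define (codes of) triples
\[
\ell(c)=\begin{cases}(1,t_j,h_j^{-1}(c))&\text{if }c\in Z_j,\\
(0,0,c)&\text{if }c\notin\bigcup_jZ_j,\end{cases}
\qquad
\ell_{w,n}(d)=\begin{cases}\ell(s_n(d))&\text{if }d\in\dom s_n,\\
(1,w,d)&\text{otherwise.}\end{cases}
\]
The operator $\Gamma$ has two rules. When $t_j$ satisfies some $S$-predicate,
it outputs $\ell(p_j)$. When $S_{n,i}(w)$ holds, it outputs
$\ell_{w,n}(q_{n,i})$. Each application uses finitely many positive facts, so
the rules define a Scott-continuous map.

For $j=\langle n,k\rangle$ we have $\ell_{t_j,n}=\ell\circ h_j$ on
$|q_{n,k}|$. Thus everything output on account of the $S$-facts about $t_j$
lies in $\ell(p_{j+1})$. On a copy of $\Gc_\infty$, the output is therefore
$\ell(D_+(\Cc))$, and $\ell$ is injective.

On a copy of $\Gc_n$, let $w$ be the element corresponding to $b$. It
contributes $\ell_{w,n}(D_+(\B_n))$, and $\ell_{w,n}$ is injective because $w$
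differs from all $t_j$. The rest of the output comes from the $t_j$ with $j<n$
and lies in $\ell(p_n)$. This is contained in $\ell_{w,n}(D_+(\B_n))$, since
$s_n$ covers $p_n$. So the output is a copy of $\B_n$, and
$\Gamma\colon\mathfrak G\leS\K$.
\end{proof}

\section{Applications}

Up to renaming symbols there are only continuum many classes. Hence
Theorem~\ref{th:main} and Remark~\ref{rem:finite} determine the size of a basis
exactly.

\begin{corollary}
The least size of a basis for the non-learnable classes is $2^{\aleph_0}$. The
same holds for the pairs in a finite signature that are $\InfEx$-learnable but
not $\TxtEx$-learnable.
\end{corollary}

The example used in~\cite{fks,text} to separate informant from text consists of
the equivalence structures with one and with two classes, all infinite. No list
of such explicit examples accounts for all failures of learnability. Indeed,
there are only countably many pairs of hyperarithmetical structures, which
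gives the following.

\begin{corollary}
For all but countably many $x\in X$, every class of hyperarithmetically
presentable structures that has a Scott-continuous embedding into the
non-learnable pair $\K_x$ is learnable.
\end{corollary}

The bound ``countably many'' in Theorem~\ref{th:main} cannot be lowered, for
any choice of pairs.

\begin{proposition}\label{pr:sum}
Any countably many non-learnable pairs have a common lower bound which is a
non-learnable pair.
\end{proposition}
\begin{proof}
Write the pairs as $\{\A_i,\B_i\}$ with $\A_i$ not isolated. Let $\A$ and $\B$
be the disjoint unions of the $\A_i$ and of the $\B_i$, using separate symbols
for each summand and a new predicate to mark it. Restriction to the $i$-th
summand embeds $\{\A,\B\}$ into $\{\A_i,\B_i\}$. A union of limit maps from
$\B_i$ to $\A_i$, one for each $i$, is a limit map from $\B$ to $\A$, and it
can be chosen to cover any given piece. So $\A$ is not isolated.
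\end{proof}

\begin{corollary}
Below every non-learnable pair there is a strictly $\leS$-decreasing sequence
of non-learnable pairs of length $\omega_1$. In particular, no non-learnable
pair is minimal.
\end{corollary}
\begin{proof}
Let $\mathfrak L$ be a non-learnable pair below the countably many terms
already chosen. By Theorem~\ref{th:main}, $\mathfrak L\not\leS\K_x$ for some
$x$. As the next term, take the lower bound of $\mathfrak L$ and $\K_x$ given
by Proposition~\ref{pr:sum}. It is strictly below $\mathfrak L$.
\end{proof}

\section{Further Discussion}

The proof of Theorem~\ref{th:main} does not identify the countably many
exceptional functions $x$, and it leaves room for all computable functions in
$X$ to be exceptional. This leaves an effective version of the problem open.

\begin{question}
Is there a non-learnable pair of computable structures which has a
Scott-continuous embedding into every non-learnable pair of computable
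structures?
\end{question}

\end{document}
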